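# A Direct Proof that the Verification of Belief Programs is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Lakemeyer showed that verifying belief programs against PCTL-like properties is undecidable in two restricted settings: with context-free successor state axioms, and with local-effect successor state axioms and a context-free likelihood axiom. Their arguments rest on undecidability theorems for probabilistic automata. In this paper, we obtain both results from one step-by-step simulation of a two-counter machine, without probabilistic automata. Each counter is stored in two degrees of belief, and a single belief atom tests it for zero. In each setting, the action theory, the initial beliefs and the temporal property are fixed, and no sensing is used.

## 1 Introduction

Belief programs (Belle and Levesque 2015) are GOLOG programs for an agent whose actions are noisy and whose tests inspect its own degrees of belief. Liu and Lakemeyer (2022) gave them a modal semantics and asked when their temporal properties can be decided. Their main result, stated as Theorems 1 and 2 of that paper, is that verification stays undecidable under severe restrictions on the action theory.

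Their first reduction starts from the emptiness problem for probabilistic automata, and their second from a sharper version for automata with a single probabilistic transition. Most of the work thus lies in the imported theorems. Those theorems take effort because an automaton cannot inspect its own state distribution, so a single probability has to certify an entire computation. A belief program can inspect its distribution after every action, and this makes a much shorter argument possible.

As an example, consider a robot in a corridor with cells $1,\dots,8$. It believes that its position $h$ is uniformly distributed over the four odd cells. A *push at* $x$ does nothing unless the robot is in cell $x$, in which case it moves the robot to $x+1$ with probability $1/2$. The robot does not observe the outcome. Table 1 traces its beliefs.

| after | cell 1 | cell 2 | cell 3 | cell 4 | belief in $h\in\{2,3\}$ | counter |
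|---|---|---|---|---|---|---|
| start | 1/4 | 0 | 1/4 | 0 | **1/4** | **0** |
| push at 1 | 1/8 | 1/8 | 1/4 | 0 | 3/8 | 1 |
| push at 1 | 1/16 | 3/16 | 1/4 | 0 | 7/16 | 2 |
| push at 3 | 1/16 | 3/16 | 1/8 | 1/8 | 5/16 | 1 |
| push at 3 | 1/16 | 3/16 | 1/16 | 3/16 | **1/4** | **0** |

*Table 1: A counter kept in the robot's beliefs.*

The belief in $h\in\{2,3\}$ is $1/4$ exactly when there have been equally many pushes at 1 and at 3. So a push at 1 increments a counter, a push at 3 decrements it, and the robot can test it for zero. Cells $5,\dots,8$ provide a second counter. What remains is to express a push in each of the two restricted formats.

Sections 2 and 3 recall the definitions, and Section 4 contains the proof. Section 5 discusses earlier work and Section 6 concludes.

## 2 Logical Foundation

We follow Liu and Lakemeyer (2022) and omit the parts we do not use, such as sensing.

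### 2.1 The Logic $\mathcal{DS}_p$

The logic $\mathcal{DS}_p$ (Liu and Feng 2021) is a first-order modal logic of actions and belief. Formulas are evaluated at triples $(e,w,z)$. Here $z$ is a finite sequence of actions, the *world* $w$ fixes the values of the fluents after every action sequence, and the *epistemic state* $e$ is a set of distributions over worlds.

The formula $[t]\alpha$ says that $\alpha$ holds after action $t$, and $\Box\alpha$ that it holds after every action sequence. The formula $\boldsymbol B(\alpha:r)$ says that $\alpha$ is believed to degree $r$, and $\boldsymbol O\alpha$ that $\alpha$ is all that is known. An expression without fluents is *rigid*.

A *stochastic action* $sa(\vec x,\vec y)$ has parameters $\vec x$ chosen by the agent and an unobserved outcome $\vec y$ chosen by nature. The term $l(a)$ denotes the likelihood of $a$.

### 2.2 Basic Action Theories and Projection

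A *basic action theory* (BAT) $\Sigma$ over finitely many nullary fluents has three parts.

1. A *successor state axiom* (SSA) for each fluent gives its value after an action.
2. An indistinguishability axiom says that the agent cannot tell $sa(\vec x,\vec y)$ from the actions $sa(\vec x,\vec y\,')$, and can tell it from all others.
3. A *likelihood axiom* (LA) defines $l$. For each action symbol it lists finitely many outcomes and finitely many disjoint, exhaustive *contexts*, which are conditions on the fluents and $\vec x$. In each context the listed outcomes have likelihoods that sum to 1, and all others have likelihood 0. Outcomes and likelihoods are rigid terms in $\vec x$.

A *knowledge base* (KB) is a sentence $\boldsymbol O(\boldsymbol B^f\wedge\Sigma)$. Here $f$ is a finitely supported probability distribution on tuples of fluent values, and $\boldsymbol B^f$ says that each tuple $\vec u$ is believed to degree $f(\vec u)$. The KB is satisfied by the set of all distributions of finite positive weight on $\Sigma$-worlds whose normalized initial marginal is $f$.

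Beliefs change by the law of total probability. Precisely, the *progression* of the KB through $sa(\vec x,\vec y)$ is $\boldsymbol O(\boldsymbol B^{f'}\wedge\Sigma)$ with

$$f'(\vec v)=\sum_{\vec u} f(\vec u)\,K(\vec u,\vec v),\tag{1}$$

where $K(\vec u,\vec v)$ is the total likelihood, at fluent values $\vec u$, of those actions $sa(\vec x,\vec y\,')$ that lead to the values $\vec v$ (Liu and Feng 2021). Note that $f'$ does not depend on the actual outcome $\vec y$.

We write $f_z$ for the result of applying (1) along $z$. If $e$ satisfies the KB and $\alpha$ is a condition on the fluent values, then $e,w,z\models\boldsymbol B(\alpha:r)$ iff $\alpha$ has probability $r$ under $f_z$.

## 3 The Framework

### 3.1 Belief Programs

Program expressions are given by

$$\delta::=\varrho\ \mid\ \alpha?\ \mid\ (\delta;\delta)\ \mid\ (\delta|\delta)\ \mid\ \delta^*.$$

A *primitive program* $\varrho=sa(\vec x)$ has the actions $sa(\vec x,\vec y)$ as its *instances*. A test $\alpha$ is a formula without $[t]$, $\Box$ or $\boldsymbol O$ in which fluents occur only inside $\boldsymbol B$. The loop **while** $\alpha$ **do** $\delta$ **endWhile** stands for $(\alpha?;\delta)^*;\neg\alpha?$.

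A *belief program* $\mathcal P$ consists of initial state axioms $\Sigma_0$, a BAT, a KB and a program expression. A *model* of $\mathcal P$ is a pair $(e,w)$ satisfying the first three components.

A *configuration* $\langle z,\delta\rangle$ pairs the actions done so far with the remaining program. Each step appends one action to $z$, according to Table 2.

| program | possible steps | final |
|---|---|---|
| empty program $\langle\rangle$ | none | always |
| $\varrho$ | any instance of $\varrho$, leaving $\langle\rangle$ | never |
| $\alpha?$ | none | if $e,w,z\models\alpha$ |
| $\delta_1;\delta_2$ | a step from $\delta_1$ to $\delta'$, leaving $\delta';\delta_2$, or a step of $\delta_2$ if $\delta_1$ is final | if both are |
| $\delta_1\mid\delta_2$ | a step of either | if either is |
| $\delta^*$ | a step from $\delta$ to $\delta'$, leaving $\delta';\delta^*$ | always |

*Table 2: Program semantics.*

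The framework also reserves two actions and two fluents for configurations that are final or stuck. Our programs never reach such a configuration, so we leave these implicit.

A model induces a Markov decision process (MDP) whose states are the configurations reachable from $\langle\langle\rangle,\delta\rangle$. If $\varrho$ is chosen after $z$, a step by an instance $t$ of $\varrho$ has probability $l(t)$, evaluated in $w$ after $z$. A *policy* assigns a primitive program to every state. It is *proper* if it makes the same choice in any two states whose progressed KBs are equivalent.

### 3.2 Temporal Properties of Programs

We need only properties of the form $\mathbf P_I[\mathbf F\beta]$, where $\beta$ is a test formula and $I\subseteq[0,1]$ is an interval. We have $\mathcal P\models\mathbf P_I[\mathbf F\beta]$ iff, for every model and every proper policy, the probability of reaching a state that satisfies $\beta$ lies in $I$. The *verification problem* asks whether $\mathcal P\models\Phi$ for a given program $\mathcal P$ and property $\Phi$.

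## 4 Undecidability

We first describe the restrictions. An LA is *context-free* if it defines $l$ without mentioning fluents. For SSAs, one shape is enough. Let $g$ be a fluent, $v$ one of the parameters $\vec p$ of $sa$, and $\nabla$ a condition on the fluents and $\vec p$. We write "$sa(\vec p)$ *sets $g$ to $v$ if* $\nabla$" for the SSA

$$\begin{aligned}\Box\,[a]g=u\ \equiv\ &\exists\vec p\,\big(a=sa(\vec p)\wedge\nabla\wedge u=v\big)\\ &\vee\ \big(g=u\wedge\neg\exists\vec p\,(a=sa(\vec p)\wedge\nabla)\big).\end{aligned}$$

This SSA is *local-effect*, since the new value is a parameter of the action. If $\nabla$ is TRUE, in which case we omit it, the SSA is also *context-free*, since the effect does not depend on the state. These are the two forms of SSA that Liu and Lakemeyer use in their reductions. Like them, we use no arithmetic beyond $+$ and $\times$, and no nondeterministic choice of action parameters.

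A *two-counter machine* has two counters ranging over $\mathbb N$ and lines $0,1,\dots,m$. Every line $i\ge1$ holds one of two instructions, where $c$ is a counter and $j,k$ are lines:

- $\mathrm{inc}(c,j)$: add 1 to $c$ and go to $j$.
- $\mathrm{dec}(c,j,k)$: if $c$ is zero, go to $j$; otherwise subtract 1 from $c$ and go to $k$.

The machine starts on line 1 with both counters zero. It *halts* if it reaches line 0, where we let it idle forever. Whether a given machine halts is undecidable (Minsky 1967, Chapter 14). This is the only undecidability result we use.

**Theorem 1.** *Verification of belief programs with context-free SSAs is undecidable. This holds for a fixed BAT without sensing, fixed initial state axioms, a fixed KB, and the fixed property* $\mathbf P_{=0}[\mathbf F\,\boldsymbol B(pc=0:1)]$.

*Proof.* We use two fluents, a line number $pc$ and a position $h$. There is one stochastic action $push(j,x,y)$, with outcome $y$. Let $V=\{1,\dots,8\}$.

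*The action theory.* In the BAT $\Sigma$, the action $push(j,x,y)$ sets $pc$ to $j$ and sets $h$ to $y$. Both SSAs are context-free. The likelihood is

$$l(push(j,x,y))=\begin{cases}1/2 & h\in V,\ h=x,\ y\in\{x,x+1\}\\ 1 & h\in V,\ h\ne x,\ y=h\\ 1 & h\notin V,\ y=1\\ 0&\text{otherwise.}\end{cases}$$

This LA has the required form. Its outcomes are $1,\dots,9$. Its contexts are $h\notin V$ and, for each $v\in V$, the conditions $h=v\wedge x=v$ and $h=v\wedge x\ne v$. From here on we use only the following consequence of the SSAs and the LA.

> $(\ast)$ The likelihoods of the instances of $push(j,x)$ always sum to 1, and every instance sets $pc$ to $j$. Suppose $h\in V$. If $h\neq x$, then $h$ is unchanged with probability 1. If $h=x$, then $h$ becomes $x$ or $x+1$, with probability $1/2$ each.

Let $\Sigma_0=\{pc=1,\ h=1\}$. The KB is $\boldsymbol O(\boldsymbol B^f\wedge\Sigma)$, where under $f$ we have $pc=1$ and $h$ is uniform on $\{1,3,5,7\}$. A model exists: take $e$ as in Section 2.2, and let $w$ start from $pc=h=1$ and evolve according to $\Sigma$.

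*The counters.* Let $z$ be a sequence of actions $push(j,x,y)$ with $x\in\{0,1,3,5,7\}$, and let $n_x$ be the number of them with second argument $x$. By (1) and $(\ast)$, a push at an odd $x$ moves half of the belief in cell $x$ to cell $x+1$, and a push at 0 moves nothing. So $f_z$ gives

$$h=x\ \text{ probability }\ \tfrac14\,2^{-n_x},\qquad h=x+1\ \text{ probability }\ \tfrac14\,(1-2^{-n_x})$$

for each $x\in\{1,3,5,7\}$. We name the two counters 1 and 5. For a line $i$ and a counter $c\in\{1,5\}$, put

$$at_i:=\boldsymbol B(pc=i:1),\qquad zero_c:=\boldsymbol B\big(h=c+1\vee h=c+2:\tfrac14\big).$$

The disjunction in $zero_c$ has probability $\frac14(1-2^{-n_c}+2^{-n_{c+2}})$ under $f_z$. Hence

$$zero_c\text{ holds after }z\quad\text{iff}\quad n_c-n_{c+2}=0.\tag{2}$$

*The program.* Given a machine $M$, translate its lines into guarded commands.

| line $i$ | commands |
|---|---|
| $i=0$ | $at_0?\,;\,push(0,0)$ |
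| $\mathrm{inc}(c,j)$ | $at_i?\,;\,push(j,c)$ |
| $\mathrm{dec}(c,j,k)$ | $(at_i\wedge zero_c)?\,;\,push(j,0)$ and $(at_i\wedge\neg zero_c)?\,;\,push(k,c+2)$ |

Let $\gamma_1,\dots,\gamma_r$ be all these commands. The program $\mathcal P_M$, which is computable from $M$, consists of $\Sigma_0$, $\Sigma$, the KB and

$$\textbf{while }\text{TRUE}\textbf{ do }\ \gamma_1\,|\cdots|\,\gamma_r\ \textbf{ endWhile}.$$

By Table 2, this loop is never final. Each step performs an instance of the push in a command whose guard holds. It always leaves the same remaining program, namely the loop with an empty program in front.

*The simulation.* Fix a model. We claim that in every state $\langle z,\delta'\rangle$ of the MDP:

> The sequence $z$ consists of pushes at $0,1,3,5,7$. If $M$ is on line $i$ after $|z|$ steps, then $f_z$ gives $pc=i$ probability 1, and each counter $c$ has value $n_c-n_{c+2}$ at that time.

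The claim holds initially. Suppose it holds in some state. By (2), exactly one guard is true there, and it is the guard for the next move of $M$. In particular, the state is not stuck. The corresponding push sets $pc$ to the next line of $M$. It raises $n_c$ by one if $M$ increments $c$, raises $n_{c+2}$ by one if $M$ decrements $c$, and is a push at 0 otherwise. So the claim holds in every successor state, whatever the outcome $y$.

If $M$ does not halt, then by the claim no state satisfies $at_0$. Hence $\mathbf F\,at_0$ has probability 0 under every policy.

Suppose $M$ halts after $N$ steps. Let $\sigma$ choose in each state the push whose guard is true. This policy is proper, because equivalent KBs have the same belief distribution and so make the same guard true. By $(\ast)$, the probabilities of the steps that $\sigma$ allows from a state sum to 1. By the claim, every path satisfies $at_0$ after $N$ steps. Hence $\mathbf F\,at_0$ has probability 1 under $\sigma$.

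Both conclusions hold in every model, and a model exists. Therefore

$$\mathcal P_M\models\mathbf P_{=0}[\mathbf F\,at_0]\quad\text{iff}\quad M\text{ does not halt.}\qquad\blacksquare$$

In this BAT it is the likelihood that checks whether $h=x$. Following Liu and Lakemeyer's idea for their second theorem, we can let the effect make the check instead.

**Theorem 2.** *Verification of belief programs with local-effect SSAs and a context-free LA is undecidable. This holds for a fixed BAT without sensing, fixed initial state axioms, a fixed KB, and the property of Theorem 1.*

*Proof.* Replace $\Sigma$, also inside the KB, by the following BAT. The action $push(j,x,y)$ sets $pc$ to $j$, as before. It sets $h$ to $y$ if $h=x$. Its likelihood is

$$l(push(j,x,y))=\begin{cases}1/2& y\in\{x,x+1\}\\0&\text{otherwise.}\end{cases}$$

The SSAs are local-effect. The LA has the outcomes $x$ and $x+1$ and the single context TRUE, so it is context-free. Property $(\ast)$ holds by construction, and the rest of the previous proof applies unchanged. $\blacksquare$

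We chose $\mathbf P_{=0}$ so that it does not matter whether a policy may select a primitive program that is not enabled. Under the usual convention that it may not, $\sigma$ is the only policy. Then $\mathbf P_{>0}[\mathbf F\,at_0]$ and $\mathbf P_{=1}[\mathbf F\,at_0]$ each hold iff $M$ halts, so both theorems also hold for these properties.

## 5 Related Work

The framework and the two undecidability statements are due to Liu and Lakemeyer (2022). They have since published a journal version (Liu and Lakemeyer 2025). Our definitions and comparisons refer to the 2022 text only.

Their first theorem relies on the undecidability of emptiness for probabilistic automata (Nasu and Honda 1969; Paz 1971). Rote (2024) presents three proofs of that result. His streamlined proof, of about three pages, starts from Post's correspondence problem. It encodes words as acceptance probabilities and then combines automata to turn an equality into a threshold condition. Their second theorem also needs the restriction to a single probabilistic transition (Fijalkow, Gimbert, and Oualhadj 2012), extended to automata in which each transition has its own letter. Our proof replaces all of these steps by equation (2). Their action theories also vary with the automaton, whereas ours are fixed. In exchange, we use a second fluent for the line number, a uniform initial belief, and tests inside the loop.

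The ingredients of our encoding have precedents. Freivalds (1981) compared two counts through probabilities of the form $2^{-n}$, and Condon and Lipton (1989) used this to check runs of two-counter machines. Since their automaton cannot read those probabilities, it needs a randomized equality test and further layers of amplification (see Rote 2024, Section 4). Daviaud et al. (2018) also reduce from two-counter machines to probabilistic automata. Testing $p=q$ by asking whether $p+(1-q)$ equals a constant is a familiar device in this area (e.g. Gimbert and Oualhadj 2010). Storing a counter as the difference of two increasing tallies is folklore, and simulating a machine by a loop is a standard way to prove GOLOG verification undecidable (e.g. Zarrieß and Claßen 2016).

What we add is the observation that a belief test makes Freivalds' comparison exactly and at every step, and that the one action it requires fits both restricted formats.

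## 6 Conclusion

Both undecidability theorems for belief programs follow from an action that halves a degree of belief and a test that compares two such degrees. The proof needs neither sensing nor any real choice by the agent.

The argument depends on exact belief tests during execution. It therefore gives no new proof for probabilistic automata, and it says nothing about agents whose tests have limited precision. It also does not settle the case that the 2022 paper leaves open, in which the SSAs and the LA are both context-free, because a push has to consult $h$ in one of the two.
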